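# SPARSE-GRAPH-CODED FILTER BANKS OF DEGREE J + O(1) FOR MINIMUM-RATE SAMPLING OF J BANDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *degree* of a sampling filter bank is the number of filters that pass a given frequency. The sparse-graph-coded filter banks of Öçal, Li and Ramchandran come within a factor $1+\epsilon$ of the minimum rate with average degree of order $\log(1/\epsilon)$. We show that this growth can be avoided for noiseless signals with at most $J$ bands of arbitrary positions and widths, and we determine the required degree up to an additive constant. For every $\epsilon>0$, a sufficiently fine slicing of the spectrum admits a graph of degree $J+O(1)$ on which oracle-based peeling recovers *every* such signal at $1+\epsilon$ times the Landau rate. The additive constant is large but absolute. Doubling the filters, and hence the rate, removes the oracle, with failure probability zero for each signal. Conversely, filter banks with a common channel rate need average degree greater than $J-1$ to approach the Landau rate, whatever the filters and the decoder. When $J\ge2$ and the spectrum is sufficiently sparse, they need more than $J$.

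*Index Terms*— Spectrum-blind sampling, sparse-graph codes, burst erasures, peeling decoder, lower bounds.

## 1. INTRODUCTION

The cost of acquiring a multiband signal depends both on the sampling rate and on how much mixing the sampler performs. The limits on the rate are well understood. A known frequency support of measure $f_L$ requires the *Landau rate* $f_L$ [1]. Distinguishing all signals with unknown supports requires $2f_L$, when this is below the Nyquist rate [2, 3]. Multi-coset samplers approach these limits [3, 4], but they pass every frequency through every channel.

Öçal, Li and Ramchandran [5] showed that much less mixing is enough. Building on [6], they slice the spectrum, connect slices to filters by a sparse graph, and reconstruct by peeling. With a single-ton oracle, their regular ensemble samples at $1.23f_L$. Their irregular ensemble, which uses the degree sequence of [7], samples at $(1+\epsilon)f_L$ with average degree about $\ln(1/\epsilon)$. Blind reconstruction doubles both rates. Spatial coupling lowers the peeling overhead at degree three from $1.23$ to about $1.09$, but leaves a positive gap at each fixed degree [8].

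For independent erasures such a gap is inevitable, since the density of a parity-check matrix must grow like $\log(1/\epsilon)$ [9, 10]. However, the active slices of a signal with $J$ bands form $J$ *bursts*. A single burst is handled by interleaving, with degree one. Bursts of one common length on a fixed grid are handled by low-density MDS array codes [11] and by zigzag-decodable codes [12]. Bands of arbitrary positions and widths do not fit a grid. Covering them with relative waste $\epsilon$ takes on the order of $J/\epsilon$ blocks, and the degree of an MDS array code grows accordingly. We know of no earlier construction for $J\ge2$ such bands whose degree stays bounded as $\epsilon\to0$.

We show that the right degree is $J+O(1)$. Let $\rho<1$ be the occupied fraction of the spectrum. In the noiseless model of [5], we prove the following.

- **Construction.** Degree $J+55000$ suffices for oracle-based peeling of all $J$-band signals at rate $(1+\epsilon)f_L$, for every $\epsilon$ and $\rho$ (Theorem 2). Only the number of slices and channels depends on $\epsilon$ and $\rho$. A blind version has twice the rate and degree (Theorem 3).
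- **Lower bound.** Filter banks with a common channel rate need average degree at least $J-\rho$ to approach the Landau rate. For $J\ge2$ they need at least $J+1/1728-2\rho$ (Theorem 4).

Along the way we obtain parity-check matrices with exactly $K$ rows and column weight $J+O(1)$ that correct any $J$ erasure bursts of total length $K$. This holds over large fields, for large $K$ and block length $O(K)$ (Corollary 1).

### 1.1. Organization and Notation

Section 2 sets up the problem and explains the design through an example. Section 3 constructs the filter banks, Section 4 proves the lower bounds, and Section 5 concludes.

We write $|E|$ for Lebesgue measure, $\#E$ for cardinality, and $(y)_+=\max(y,0)$. A *run* is a set of consecutive integers. The Fourier transform of $x(t)$ is $X(f)$.

## 2. MAIN IDEA AND FORMULATION

Fix $0<f_L<f_{\max}$ and let $\rho=f_L/f_{\max}$. A *$J$-band set* is a union of at most $J$ intervals in $[0,f_{\max})$ of total length at most $f_L$. A *$J$-band signal* is a finite-energy signal whose spectrum vanishes outside some $J$-band set.

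### 2.1. Sampling Model and Design Objective

A *filter bank* consists of $M$ bounded measurable responses $H_i(f)$, each followed by a uniform sampler of rate $B$. Its total rate is $f_s=MB$. The samples are equivalent to the aliased spectra

$$Y_i(f)=\sum_k H_i(f+kB)X(f+kB),\qquad 0\le f<B. \tag{1}$$

The *degree* of a frequency $f$ is the number of $i$ with $H_i(f)\ne0$, and $\bar d$ is its average over $[0,f_{\max})$. The bank is *lossless on $F$* if no non-zero signal with spectrum in $F$ has all samples equal to zero.

Our lower bounds hold in this generality. Our constructions use the architecture of [5]. There $B=f_{\max}/N$, and each $H_i$ is constant on each *slice* $[kB,(k+1)B)$. At each sampling instant $n$,

$$\mathbf y[n]=\mathbf C\,\mathbf x[n],\qquad \mathbf C\in\mathbb C^{M\times N}, \tag{2}$$

where $x_k[n]$ is the $n$th baseband sample of slice $k$.

A bipartite graph with slices as left nodes and channels as right nodes defines a bank through its adjacency matrix. The *single-ton oracle* reports whether a right node has exactly one neighbor whose sample is non-zero and not yet recovered, and if so identifies it. The *peeling decoder* reads off that sample, subtracts it from the adjacent channels, and repeats. As in [5], complexity is the number of operations per unit time needed to recover the baseband samples.

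We ask how small the degree can be while $f_s$ approaches $f_L$.

### 2.2. Two Requirements Seen Through an Example

Each value $Y_i(f)$ in (1) is one linear equation. It involves a discrete set of frequencies, which we call its *comb*. At the Landau rate there are no spare equations, and this places two requirements on the combs.

First, almost every comb must meet the support. Its $J$ longest gaps should therefore have total length at most $f_L$. The cheapest way to achieve this is a periodic comb of spacing $f_L/J$, which gives degree $J$.

Second, the combs must not move in step. Take $J=2$ and $f_L=2$, and use two channels of rate $1$, so that each comb $f+\mathbb Z$ carries two equations. On the support $[0,1)\cup[5,6)$, each comb sees two unknowns. On the support $[0,1.5)\cup[5,5.5)$, half of the combs see three unknowns and the other half see one. No choice of gains makes this bank lossless.

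Placing an independent random point in each period breaks the alignment. It also creates gaps of nearly two periods, which doubles the required degree. We instead modulate a periodic comb slowly and at many scales. Each gap then changes by a fraction $O(1/J)$, which costs only $O(1)$ in degree.

## 3. BOUNDED-DEGREE FILTER BANK DESIGN

We first construct the random comb. We then build from it a graph in which every admissible support has a perfect matching. Finally, we convert matchings into peeling orders without changing the degree.

### 3.1. Modulated Combs

Let $D=J+51200$, and let $L$ be the largest power of two with $L\le D/800$. Then $L\ge64$ and $D/L<1600$. In Sections 3.1 and 3.2, frequency is scaled so that the support has length $D$. Let $\beta$ be the trapezoid that equals $1$ on $[0,2]$, vanishes outside $[-1,3]$, and is linear in between.

**Definition 1** (Modulated comb). *For each scale $\lambda\in\{2,4,8,\dots,L\}$ and each $b\in\mathbb Z$, let $\xi_{\lambda,b}$ be independent and uniform on $[0,1]$. The modulated comb is $A=\{f:\Theta(f)\in\mathbb Z\}$, where*

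$$\Theta(f)=f+\sum_\lambda\Big(\frac{\lambda}{L}\Big)^2\sum_b\xi_{\lambda,b}\,\beta(f/\lambda-b).$$

At almost every $f$, exactly one trapezoid of each scale is rising and one is falling. Scale $\lambda$ thus changes the slope by at most $\lambda/L^2$, and

$$1-2/L\le\Theta'\le1+2/L. \tag{3}$$

A *window* is an interval $[f,f+g)$ with $g=(1-2/L)^{-1}$. By (3), every window contains a point of $A$. Put $\kappa=(1+2/L)g$, and note that $\kappa<1.07$.

**Lemma 1.** *(a) For measurable $E$, we have $\mathbb E\,\#(A\cap E)\le(1+2/L)|E|$.*

*(b) Let $u:\mathbb R\to[0,1]$ be measurable, with mean at most $v$ on a union of $q$ disjoint windows. For every scale $\lambda$ with $320\lambda\le q$,*

$$\mathbb E\prod_{a\in A}u(a)\le\big(\kappa\,(L/\lambda)^2\,v\big)^{80}.$$

*Proof.* Fix a scale $\lambda$ and put $\sigma=(\lambda/L)^2\le1$. Let $I$ be a window with left endpoint in $[b\lambda,(b+1)\lambda)$, and call $\xi=\xi_{\lambda,b}$ its *control variable*. Since $g\le\lambda$, the corresponding trapezoid equals $1$ on $I$. Hence $\Theta=\Theta_0+\sigma\xi$ on $I$, where $\Theta_0$ is obtained by setting $\xi=0$. Averaging over $\xi$ alone gives

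$$\mathbb E_\xi\sum_{a\in A\cap I}u(a)=\frac1\sigma\sum_{i\in\mathbb Z}\int_{i-\sigma}^{i}(u1_I)\big(\Theta_0^{-1}(y)\big)\,dy\le\frac{1+2/L}{\sigma}\int_Iu. \tag{4}$$

Taking $\lambda=L$ and $u=1_E$, and summing over a partition of $\mathbb R$ into windows, proves (a).

For (b), number the windows from left to right and group them by index modulo $4\lambda$. Each class has at least $80$ members, and on some class the mean of $u$ is at most $v$. Let $I_1,\dots,I_{80}$ be the members of that class with the smallest means $v_1,\dots,v_{80}$. These means average at most $v$.

The left endpoints of these windows are at least $4\lambda$ apart. The control trapezoid of a window with left endpoint $f$ vanishes outside $(f-2\lambda,f+3\lambda]$, so it vanishes on the other 79 windows. Given all variables except the 80 control variables, the sets $A\cap I_i$ are therefore independent. Each is non-empty and $u\le1$, so

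$$\prod_{a\in A}u(a)\le\prod_{i=1}^{80}\ \sum_{a\in A\cap I_i}u(a).$$

By (4), the expectation is at most $\prod_i(\kappa v_i/\sigma)$. The inequality of arithmetic and geometric means completes the proof. ∎

The next lemma is the key property of the comb. When $u$ is an indicator, it says that the points of $A$ in a support are unlikely to be confined to any given small part of it.

**Lemma 2.** *Let $S$ be a union of at most $J$ bounded intervals with $|S|\ge D-1$. If $u:S\to[0,1]$ is measurable with mean $\bar u\le0.55$, then*

$$\mathbb E\prod_{a\in A\cap S}u(a)\le\bar u^{10}.$$

*Proof.* By Lemma 1(a), endpoints do not matter, so take the intervals to be disjoint and of the form $[f,f')$. Let their lengths be $\ell_i$. Extend $u$ by $1$ outside $S$, and set

$$s=|S|/g,\qquad t=\sum_i\lfloor\ell_i/g\rfloor,\qquad\tau=t/s\le1,\qquad z=\bar u^{1/4}.$$

We have $s\ge(D-1)(1-2/L)\ge D-3201$. Consequently

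$$s\ge0.8D\ge640L,\qquad t\ge s-J\ge640.$$

Also $\kappa z\le z^{1/2}$, because $0.55^{-1/8}>1.07$. Hence $(\kappa z)^{80}\le\bar u^{10}$, and it suffices to bound the expectation by $(\kappa z)^{80}$.

*Case $\tau\ge z$.* The set $S$ contains $t$ disjoint windows, on whose union $u$ has mean at most $\bar u/\tau$. Let $\lambda$ be the largest scale with $320\lambda\le t$. If $\lambda<L$, then $640\lambda>t$, so $L/\lambda<640L/t\le1/\tau$. The bound $L/\lambda\le1/\tau$ also holds if $\lambda=L$. Lemma 1(b) now gives the bound $(\kappa\bar u/\tau^3)^{80}\le(\kappa z)^{80}$.

*Case $\tau<z$.* Cover $S$ by disjoint windows, starting each at the leftmost point of $S$ not yet covered. At most $\lfloor\ell_i/g\rfloor+1$ windows start in the $i$th interval. Their number $q$ therefore satisfies

$$s\le q\le t+J\le(1+z)s.$$

The mean of $u$ on their union is

$$1-(1-\bar u)\frac sq\le1-\frac{1-z^4}{1+z}\le z.$$

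Lemma 1(b) with $\lambda=L$ gives the bound $(\kappa z)^{80}$. ∎

### 3.2. A Graph Ensemble Without Spare Channels

Each right node now draws a comb, and each left node draws a few additional neighbors. Letting both sides choose follows Walkup's approach to perfect matchings in sparse random graphs [13]. Here Lemma 2 takes the place of uniform choices on the right, which are unavailable because the support is unknown.

**Definition 2** (Comb graph ensemble). *Take $N$ left nodes and $K\ge2JD$ right nodes. Identify left node $k$ with the slice $[kD/K,(k+1)D/K)$. Group the slices into tiles of $T=\lfloor K/(2JD)\rfloor$ consecutive slices, completing the last tile with dummy slices that are discarded at the end. Give every slice $d_1=D+3201$ sockets.*

1. *Each right node $r$ draws an independent modulated comb $A_r$.*
2. *In each tile, the points of all the combs are assigned to distinct sockets of that tile, uniformly at random and independently across tiles. Node $r$ is joined to the slices that receive its points. If a tile has more points than sockets, the construction fails.*
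3. *Each slice is also joined to 10 right nodes, chosen independently and uniformly.*

*Repeated edges are merged.*

Every left degree is at most $d_1+10<J+55000$.

**Theorem 1.** *Fix $J\ge1$ and $\rho\in(0,1)$, and let $\rho N\le K\le N$. With probability $1-O(1/K)$, the construction succeeds and every set of $K$ left nodes that is a union of at most $J$ runs has a perfect matching to the $K$ right nodes. The implied constant depends on $J$ and $\rho$.*

*Proof.* We have $T=\Theta(K)$, so there are $O(1)$ tiles. The number of points in a tile is a sum of $K$ independent variables, each at most $2$. By Lemma 1(a), its mean is at most $(1+2/L)DT\le(d_1-1)T$. By Chebyshev's inequality, the construction fails with probability $O(1/K)$. All events below are intersected with its success.

For a set $S$ as in the theorem, let $S^-$ be the union of the tiles contained in $S$, and let $S^+$ be the union of the tiles meeting $S$. Each differs from $S$ by at most $2JT\le K/D$ slices. In particular, $S^-$ is a union of at most $J$ intervals of total length at least $D-1$. There are only $O(1)$ possible pairs $(S^-,S^+)$.

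Suppose $S$ has no perfect matching. By Hall's theorem, there are a set $V\subseteq S$ and a set $W$ of right nodes with no edges between them and $\#V+\#W=K+1$. Let $w\ge1$ be the smaller of the two sizes, and put $\theta=(w-1)/K<1/2$. We fix $(S^-,S^+)$ and $w$, and bound the probabilities of the two cases.

*Case $\#V=w$.* The $10w$ choices made by $V$ in step 3 all fall in a set of $w-1$ right nodes. A union bound over $V\subseteq S^+$ and over that set gives

$$\binom{\#S^+}{w}\binom K{w-1}\theta^{10w}\le\Big[1.01\Big(\frac{eK}w\Big)^2\theta^{10}\Big]^w. \tag{5}$$

*Case $\#W=w$.* Now $\#(S\setminus V)=w-1$. So some set $U\subseteq S^-$ of $w-1$ slices receives every point of $A_r\cap S^-$, for every $r\in W$. Fix $U$ and $W$. For $f\in S^-$, let $u(f)$ be the fraction of the slices in the tile of $f$ that belong to $U$. The mean of $u$ on $S^-$ is at most $1.01\theta<0.55$.

Sockets are drawn without replacement. Given the combs, the probability that all these points land in $U$ is therefore at most

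$$\prod_{r\in W}\ \prod_{a\in A_r\cap S^-}u(a).$$

By independence and Lemma 2, the expectation of this product is at most $(1.01\theta)^{10w}$. A union bound over $U$ and $W$ gives

$$\Big[1.01^{10}\Big(\frac{eK}w\Big)^2\theta^{10}\Big]^w. \tag{6}$$

Since $\theta^{10}\le2^{-7}(w/K)^3$, both (5) and (6) are at most $(w/(eK))^w$. This quantity decreases in $w$ for $w\le K$, so its sum over $w$ is at most

$$\frac1{eK}+K\Big(\frac2{eK}\Big)^2=O(1/K).$$

Summing over the $O(1)$ pairs $(S^-,S^+)$ proves the theorem. ∎

A smaller union of at most $J$ runs can be extended to one of size exactly $K$, so it is also covered by a matching.

**Corollary 1.** *Fix $J$ and $\rho$, let $K$ be sufficiently large, and let $\rho N\le K\le N$. Over $\mathbb C$, or any sufficiently large finite field, there is a $K\times N$ matrix with column weights at most $J+55000$ in which any $K$ columns forming at most $J$ runs are linearly independent.*

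*Proof.* Put a separate indeterminate on each edge of a graph from Theorem 1. Each relevant determinant is a non-zero polynomial, because it has a perfect matching. Over a large enough field, their product is non-zero at some point. ∎

**Remark.** For moderate $J$, a simpler comb gives the better degree $2J+111$. Take $D=2J+100$ and $d_1=D+1$, and place one independent uniform point in each cell $[i,i+1)$. In the setting of Lemma 2, the expectation is now the product of the means of $u$ over the cells. Ten cells inside $S$ contribute at most $(\bar u|S|/10)^{10}$. By $y\le e^{y-1}$, the others contribute at most $e^{10-0.45|S|}$. Since $|S|\ge100$, the product is at most $\bar u^{10}$. The proof of Theorem 1 then applies, with one expected point per unit length. Thus $2J+111$ may replace $J+55000$ throughout.

### 3.3. Oracle-based Reconstruction

A perfect matching does not by itself allow peeling. To obtain a peeling order, we subdivide the slices and shift the edges against one another. This is the mechanism of zigzag decoding [12, 14]. We choose the shifts so that the minimum-weight matching is unique, a device familiar from matching algorithms [15].

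**Definition 3** (Shifted lift). *Assign distinct powers of two $\delta(r,k)$ to the edges of a bipartite graph, and let $\delta_{\max}$ be the largest. The $m$-fold shifted lift has left nodes $(k,i)$ for $0\le i<m$ and right nodes $(r,i)$ for $0\le i<m+\delta_{\max}$. For each edge $(r,k)$, it joins $(k,i)$ to $(r,i+\delta(r,k))$.*

Left degrees are unchanged by the lift.

**Lemma 3.** *Suppose a set $S$ of left nodes is covered by a matching. Then for every non-empty $Z\subseteq S\times\{0,\dots,m-1\}$, some right node of the lift has exactly one neighbor in $Z$.*

*Proof.* Distinct edge sets have distinct total shifts. Let $\pi$ be the unique matching of $S$ into the right nodes with the smallest total shift.

Suppose the conclusion fails. For each $(k,i)\in Z$, the right node $(\pi(k),i+\delta(\pi(k),k))$ then has another neighbor $(k',i')\in Z$. Necessarily $k'\ne k$, and

$$i'-i=\delta(\pi(k),k)-\delta(\pi(k),k'). \tag{7}$$

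Repeating this step produces a cycle in $Z$. Its projection to $S$ is a closed walk along which the quantities (7) sum to zero.

Decompose the walk into simple cycles. For any one of them, rematching $k'$ to $\pi(k)$ at each step $k\to k'$ gives a different matching of $S$, whose total shift is strictly larger. The quantities (7) therefore have a negative sum on every simple cycle, a contradiction. ∎

**Theorem 2.** *Let $J\ge1$, $\rho\in(0,1)$, $\epsilon\in(0,1]$ and $d=J+55000$. For some $N$, there is a graph with $N$ left nodes, all of degree $d$, whose filter bank has rate $f_s\le(1+\epsilon)f_L$ and is lossless on every $J$-band set. With the single-ton oracle, peeling recovers every $J$-band signal using $O(df_L)$ operations per unit time, with an absolute implied constant.*

*Proof.* Start with $N_0$ slices of width $B_0=f_{\max}/N_0$, and put $K=\lceil\rho N_0\rceil+2J$. A $J$-band set meets at most $K$ slices, which form at most $J$ runs. For large $N_0$, Theorem 1 supplies a graph with $K$ right nodes in which all such sets are covered by matchings. Add edges until every left degree equals $d$.

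Take the $m$-fold shifted lift, with $(k,i)$ representing the $i$th of $m$ equal parts of slice $k$. Then $B=B_0/m$ and $M=K(m+\delta_{\max})$, so

$$f_s\le\big(f_L+(2J+1)B_0\big)\Big(1+\frac{\delta_{\max}}m\Big).$$

This is at most $(1+\epsilon)f_L$ if we choose first $N_0$ and then $m$ large enough.

At each sampling instant, apply Lemma 3 to the set of non-zero samples not yet recovered. As long as this set is non-empty, a single-ton exists. Hence peeling finishes, and a non-zero $\mathbf x[n]$ cannot give $\mathbf y[n]=\mathbf 0$.

The decoder tests each right node once, and then updates and retests $d$ right nodes for each recovered sample. This takes $O(dM)$ operations per instant, or $O(df_L)$ per unit time. ∎

### 3.4. Blind Reconstruction

We remove the oracle with the ratio test of [5], adding random phases so that no fixed signal can imitate a single-ton. Let $\omega=\exp(j2\pi/N)$, and let $\zeta_0,\dots,\zeta_{N-1}$ be independent and uniform on the unit circle. Replace each right node by two filters with the same passbands, with gains $\zeta_k$ and $\zeta_k\omega^k$ on slice $k$. Declare a single-ton at slice $\ell$ when the residual outputs $(y,y')$ satisfy $y\ne0$ and $y'=\omega^\ell y$. Its value is then $y/\zeta_\ell$.

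**Theorem 3.** *Applied to the graph of Theorem 2, this gives a bank of degree $2d$ and rate at most $2(1+\epsilon)f_L$. Each $J$-band signal is recovered without an oracle, with probability one over the phases, using $O(df_L)$ operations per unit time.*

*Proof.* A true single-ton passes the test with the correct index and value. Suppose all earlier decisions were correct and a right node has a set $V$ of at least two unrecovered non-zero neighbors. It can pass the test only if

$$\sum_{k\in V}x_k[n]\,\zeta_k\,(\omega^k-\omega^\ell)=0$$

for some $\ell$. At least one $\zeta_k$ has a non-zero coefficient, so this event has probability zero. There are countably many triples $(n,V,\ell)$. Almost surely, therefore, the test agrees with the oracle throughout. ∎

## 4. LOWER BOUNDS ON THE DEGREE

We now show that both requirements of Section 2.2 are necessary. Rescale frequency so that $f_L=J$ and $f_{\max}=J/\rho$.

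Given any filter bank, choose $i\in\{1,\dots,M\}$ and $f\in[0,B)$ uniformly, and let

$$A=\{f+kB\in[0,f_{\max}):H_i(f+kB)\ne0\}$$

be the comb of the corresponding equation. Then $\mathbb E\,\#A=\bar d f_{\max}/f_s$.

**Lemma 4.** *If the bank is lossless on $F$, then every measurable $E\subseteq F$ satisfies*

$$\Pr(A\cap E=\emptyset)\le1-|E|/f_s.$$

*Proof.* For almost every $f$, the vectors $(H_i(f+kB))_{i\le M}$ with $f+kB\in E$ are linearly independent. Otherwise, a measurable choice of unit null vectors would define a non-zero spectrum on $F$ for which (1) vanishes. The number of these vectors is thus at most the number of coordinates $i$ in which one of them is non-zero. Integrating over $f\in[0,B)$ gives $|E|\le f_s\Pr(A\cap E\ne\emptyset)$. ∎

In particular, a bank that is lossless on a set of measure $f_L$ has $f_s\ge f_L$ and $\mathbb E\,\#A\le\bar d/\rho$.

### 4.1. Approaching the Landau Rate

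The following theorem allows random designs that succeed only with high probability on each support.

**Theorem 4.** *Fix $J\ge1$ and $\rho\in(0,1)$. Consider a sequence of possibly random filter banks, the $m$th having average degree at most $\Delta$ and rate at most $(1+\epsilon_m)f_L$, where $\epsilon_m\to0$. Suppose that for each fixed $J$-band set $F$, the probability of being lossless on $F$ tends to one. Then*

$$\Delta\ge J-\rho.$$

*If $J\ge2$, then also*

$$\Delta\ge J+\frac1{1728}-2\rho.$$

*Proof.* **A limiting comb.** Enumerate the closed $J$-band sets of measure $J$ with rational endpoints. Passing to a subsequence and choosing realizations, we may assume that the $m$th bank is deterministic and lossless on the first $m$ of these sets.

Regard its comb as a random sorted tuple in $[0,f_{\max}]$, with repetitions allowed. The tuples of any bounded length form a compact space, and the expected lengths are at most $\Delta/\rho$. So the laws are tight, and a subsequence converges weakly to the law of a tuple $A$ with $\mathbb E\,\#A\le\Delta/\rho$.

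Avoiding a compact set is an open event. Lemma 4 and the portmanteau theorem therefore give

$$\Pr(A\cap E=\emptyset)\le1-|E|/J \tag{8}$$

for every compact subset $E$ of an enumerated set.

**No long gaps.** The points of $A$ cut $[0,f_{\max}]$ into $q=\#A+1$ gaps, of lengths $\gamma_1\ge\dots\ge\gamma_q$. If at most $J$ gaps had total length greater than $J$, their interiors would contain an enumerated set. By (8), this has probability zero. Hence, almost surely, $q>J$ and

$$\gamma_1+\dots+\gamma_J\le J. \tag{9}$$

The average gap is then at most $1$, so the excess $\eta=q-f_{\max}$ is non-negative. On the other hand,

$$\mathbb E\,\eta\le(\Delta-J)/\rho+1. \tag{10}$$

This proves $\Delta\ge J-\rho$. The second bound follows from the first when $\rho>1/2$, so assume from now on that $\rho\le1/2$ and $J\ge2$.

**Small excess forces near-periodicity.** By (9), we have $\gamma_J\le1$ and $f_{\max}\le J+(q-J)\gamma_J$. The latter says that $(q-J)(1-\gamma_J)\le\eta$. Since $q-J\ge f_{\max}-J\ge J$,

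$$\sum_i(\gamma_i-1)_+\le\sum_{i\le J}(\gamma_i-\gamma_J)\le J(1-\gamma_J)\le\eta.$$

Together with $\sum_i(1-\gamma_i)=\eta$, this yields

$$\sum_i|\gamma_i-1|\le3\eta. \tag{11}$$

**Near-periodicity wastes equations.** Let $I=[b,b+2J)\subseteq[0,f_{\max})$, with $b$ an integer. Define the *drift* of $A$ in $I$ as the sum of $|\gamma-1|$ over the gaps $\gamma$ between consecutive points of $A$ in $I$.

Let $U_0$ be the open $\frac1{48}$-neighborhood of $\mathbb Z+[0,\frac12]$, and let $U_1=U_0-\frac12$. If the drift is less than $\frac1{48}$, then all points of $A\cap I$ lie within distance less than $\frac1{48}$ of one coset of $\mathbb Z$. In that case $A\cap I$ is contained in $U_0$ or in $U_1$.

Consider the sets

$$F_0=b+\Big(\bigcup_{i=0}^{J-2}\big[i+\tfrac12,\,i+1\big]\ \cup\ \big[J-\tfrac12,\,\tfrac{3J}2\big]\Big),\qquad F_1=F_0-\tfrac12.$$

Both are enumerated sets contained in $I$. The set $F_0$ consists of $2J$ intervals of length $\frac12$. Of these, $\lfloor(J+1)/2\rfloor\le2J/3$ lie in $\mathbb Z+[0,\frac12]$, and each of the others meets $U_0$ in length $\frac1{24}$. Thus

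$$|F_1\cap U_1|=|F_0\cap U_0|\le\frac J3+\frac J{12}=\frac{5J}{12}.$$

Apply (8) to $F_0\setminus U_0$ and to $F_1\setminus U_1$. The drift is less than $\frac1{48}$ with probability at most $\frac56$, so its expectation is at least $\frac1{288}$.

There are $\lfloor1/(2\rho)\rfloor$ disjoint choices of $I$. Summing their drifts and using (10) and (11), we get

$$\frac1{288}\Big(\frac1{2\rho}-1\Big)\le3\Big(\frac{\Delta-J}\rho+1\Big),$$

which implies the second bound. ∎

The theorem also constrains blind single-ton peeling with two filters per right node. If all slices meeting $F$ can be peeled, then the bank with one filter per right node is lossless on $F$, at half the rate. The graphs of such schemes therefore obey the same bounds when their rate approaches $2f_L$.

A similar statement holds for arbitrary banks that must distinguish all signals, which is the setting of the bound $2f_L$ in [2, 3].

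**Corollary 2.** *Let $\rho<1/2$. There are filter banks of degree $2J+55000$ that are one-to-one on the class of all $J$-band signals and whose rates approach $2f_L$. Any sequence of banks that is one-to-one on this class, with rates approaching $2f_L$ and average degree at most $\Delta$, has $\Delta\ge2J-1-2\rho$.*

*Proof.* The difference of two $J$-band signals has at most $2J$ bands, of total length at most $2f_L$. Theorem 2 with these parameters gives the first claim.

For the second, take at most $2J-1$ disjoint intervals of total length at most $2f_L$. Set the longest aside, and deal the rest alternately into two groups in decreasing order of length. The two totals differ by at most the longest length, so that interval can be cut and shared to make them equal. This partitions the set into two $J$-band sets. A non-zero signal on it with zero samples would be the difference of two distinct $J$-band signals with equal samples. The banks are therefore lossless on all such sets, and Theorem 4 applies with $2J-1$ bands and occupancy $2\rho$. ∎

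### 4.2. A Fixed Gap to the Landau Rate

For fixed $\epsilon$, the usual count of idle parity checks [9, 10] adapts to bands as follows.

**Proposition 1.** *If a bank is lossless on every $J$-band set and $f_s\le(1+\epsilon)f_L$ with $0<\epsilon<1$, then*

$$\bar d\ge(1-\rho)J\big(1-\epsilon^{1/J}\big)\ge\frac{1-\rho}2\min\{J,\ln(1/\epsilon)\}.$$

*Proof.* Let $F$ consist of $J$ cells drawn without replacement from the $Q=\lfloor J/\rho\rfloor$ unit cells of $[0,Q)$. Given $A$, the probability that $F$ misses $A$ is at least $\big(1-\#A/(Q-J+1)\big)_+^J$, and $Q-J+1\ge J(1-\rho)/\rho$. Lemma 4 and Jensen's inequality give

$$\epsilon\ge\Big(1-\frac{\bar d}{(1-\rho)J}\Big)_+^J.$$

This is the first inequality. The second follows from $1-e^{-y}\ge\frac12\min\{1,y\}$. ∎

## 5. CLOSING REMARKS

For occupancy bounded away from one, the logarithmic degree of the irregular ensemble in [5] has the right order while $\ln(1/\epsilon)\le J$. Beyond that point it need not keep growing: degree $J+O(1)$ reaches every rate above $f_L$, and this is optimal up to the additive constant. For $J\ge2$ and $\rho\le10^{-4}$, the smallest average degree at which the Landau rate can be approached lies between $J+1/3000$ and $J+55000$.

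We have not determined the constant. For example, degree three is insufficient for three bands at such occupancies, and we do not know whether it suffices for two. The peeling construction uses a very large number of slices, and we make no claim about its behavior in noise. Finally, our lower bounds concern the sparsity of the filter bank. They do not bound the cost of every decoder, since dense matrices can have sparse descriptions with hidden nodes [16].
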